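# Convergence and Instability of Adaptive Importance Sampling by VEGAS

Claude

*Autonomous unpublished manuscript*

## Abstract

The VEGAS method adapts a product density to an integrand, and in high dimensions it is known to lose spikes. The loss is usually blamed on too few sample points. We ask what the method would do with unlimited samples. The answer depends on the dimension $d$ and a damping exponent $\eta$. For $\eta\le1/d$ the idealized iteration converges to the best product density for every square integrable integrand, and for $\eta<1/d$ it does so at a geometric rate that does not depend on the integrand. The bound $1/d$ is sharp. For $\eta>2/(d+1)$, two spikes make the optimum unstable, and one of them is lost within $O(\log n)$ stages of $n$ points. We also prove convergence and instability theorems for the algorithm with its moving grid, smoothing and compression.

## 1 Introduction

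We are concerned with estimating

$$I=\int_{(0,1)^d}f(x)\,dx,\qquad d\ge2, \tag{1}$$

by importance sampling from a product of univariate densities. The standard way to learn the factors is the VEGAS algorithm of Lepage (1978).

Owen & Zhou (1999) ran VEGAS on a sum of two Gaussian spikes in $d=9$, with 15 stages of $10^5$ points. It returned half of the integral, with a standard error of $0.0005$. Their explanation was that the best product density has $512$ modes, only two of them real, so that a real one may by chance receive too few points.

But the best product density sends about $195$ points to each mode, and chance will almost never reduce that number to zero. This raises a question. Would VEGAS reach the best product density, and stay there, if there were no sampling error at all?

The answer depends on the exponent $\eta$ with which each factor responds to its variance profile. The undamped method has $\eta=1/2$, and a classical default setting has $\eta\doteq0.35$. Table 1 gives the results for the idealized iteration. For the integrand of Owen & Zhou, the optimum is unstable as soon as $\eta\ge0.21$.

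| Exponent | Behavior without sampling error |
|---|---|
| $\eta\le1/d$ | The variance decreases to its minimum for every $f\in L^2$. |
| $1/d<\eta<2/(d+1)$ | The optimum is locally attracting for positive continuous $f$, but a bounded $f$ can get infinite variance in one step. Above $(1+O(d^{-1/2}))/d$, convergence can fail for positive step functions. |
| $\eta>2/(d+1)$ | The optimum is unstable for two separated spikes. |

Table 1: The three ranges of the damping exponent.

Section 2 surveys earlier work, and Section 3 describes VEGAS and its idealization. Section 4 treats the idealized iteration, with an extension to mixtures of products. Section 5 treats the algorithm on a finite grid. Section 6 works out two examples and finds the time taken to lose a spike. Section 7 has conclusions, and the longer proofs are in the Appendix.

## 2 Literature survey

### 2.1 VEGAS and its relatives

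Lepage (2021) gives a current description of VEGAS, and Press, Teukolsky, Vetterling & Flannery (1992) give a widely used older version. Lepage motivates damping as protection against poor early information and unusually large sample values. He advises more damping when the grid does not settle, and reports lost peaks on a diagonal example in $d=8$. We know of no earlier convergence theorem for VEGAS, and of no stability condition linking the damping to the dimension.

Ohl (1999) combines VEGAS with the mixture weight update of Kleiss & Pittau (1994), and supports the combination empirically. For fixed mixture components, descent properties of such weight updates are proved by Douc, Guillin, Marin & Robert (2007) and Daudel, Douc & Portier (2021).

### 2.2 Related iterations

Finding the best product density amounts to minimizing a Rényi divergence of order two. For two factors on finite sets, updated in turn, Tsai, Wang, Cheng & Li (2024) and Burri (2025) prove geometric convergence using Hilbert's projective metric. Gautier, Tudisco & Hein (2019) develop that technique for many factors. For our iteration it gives the Lipschitz constant $|1-2\eta|+(d-1)\eta$. This exceeds one for every $\eta>0$ once $d\ge4$, so a different argument is needed.

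The use of an exponent near $1/d$ to make $d$ simultaneous updates safe goes back to Darroch & Ratcliff (1972). The majorization of Lange & Zhou (2014), applied to our problem, gives descent at $\eta=1/(d+1)$. Their rate is asymptotic and depends on the problem. The rate below is global, depends only on $\eta$ and $d$, and needs no positivity or smoothness of $f$.

Parallel updates are also known to oscillate in mean field variational inference. See Plummer, Pati & Bhattacharya (2020) and Pati (2026).

## 3 Importance sampling from products

### 3.1 Variance and optimality

Let $f\in L^2$ be nonzero. Write $x=(x^1,\dots,x^d)$ and $p(x)=\prod_jp_j(x^j)$. Importance sampling with $n$ points from $p$ has variance $(J(p)-I^2)/n$, where

$$J(p)=\int\frac{f(x)^2}{p(x)}\,dx$$

and $0/0=0$. Let $J_*$ be the infimum of $J$ over product densities, so that $(\int|f|)^2\le J_*\le\int f^2$. We measure the quality of $p$ by

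$$\Delta(p)=\log\bigl(J(p)/J_*\bigr).$$

**Lemma 1** *There is a unique product density $p^*$ with $J(p^*)=J_*$. Any sequence of product densities with $\Delta\to0$ converges to $p^*$ in $L^1$.*

**Proof:** If $p$ and $q$ are product densities with finite $J$, then $r=\sqrt{pq}/\int\sqrt{pq}$ is a product density. By Cauchy–Schwarz, $J_*\le J(r)\le\sqrt{J(p)J(q)}\int\sqrt{pq}$. Thus $\int\sqrt{pq}\ge\exp(-(\Delta(p)+\Delta(q))/2)$, and every minimizing sequence is Cauchy in Hellinger distance. Its limit is a product density, which is optimal by Fatou's lemma. The same inequality gives uniqueness. $\square$

When $J(p)<\infty$, define the density $\nu=f^2/(J(p)p)$, with marginals $\nu_j$, and put

$$g_j=\frac{\nu_j}{p_j}=\frac{E_p(f^2/p^2\mid x^j)}{J(p)}.$$

The function $g_j$ shows where along axis $j$ the second moment comes from. It satisfies $E_p(g_j)=1$.

### 3.2 The VEGAS iteration

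Algorithm 1 is the grid refinement in Section 2 of Lepage (2021). It starts from equal bins.

> **Given:** $f$, $\alpha>0$, and on each axis $j$ a partition into intervals $A_{j1},\dots,A_{jN}$. Let $p_j=1/(N|A_{ji}|)$ on $A_{ji}$.
>
> **Sample** $n$ points from $p$. Let $\hat D_{ji}$ be the average of $f^2/p^2$ over the points with $x^j\in A_{ji}$, scaled to sum to one over $i$.
>
> **Smooth** each $\hat D_j$ by $(HD)_i=(D_{i-1}+6D_i+D_{i+1})/8$, with $D_0=D_1$ and $D_{N+1}=D_N$.
>
> **Compress** to $r_{ji}=\bigl((1-D)/\log(1/D)\bigr)^\alpha$, where $D=(H\hat D_j)_i$.
>
> **Rebin:** let $\tilde p_j\propto r_{ji}p_j$ on $A_{ji}$, and deliver $N$ new intervals of equal probability under $\tilde p_j$.

Algorithm 1: One stage of VEGAS. All $d$ axes are updated from the same sample.

As $n\to\infty$, $\hat D_{ji}$ tends to $D_{ji}=\int_{A_{ji}}\nu_j$, and $ND_{ji}$ is the average of $g_j$ over the bin. Apart from sampling and binning, the update is therefore

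$$p_j^+=\frac{p_j\,\phi(g_j)}{Z_j},\qquad Z_j=E_p\bigl(\phi(g_j)\bigr), \tag{2}$$

with $\phi$ equal to $\phi_N(g)=((1-g/N)/\log(N/g))^\alpha$. Near $g=1$ this function behaves like a power of $g$, with exponent

$$\eta=\frac{\phi_N'(1)}{\phi_N(1)}=\alpha\Bigl(\frac1{\log N}-\frac1{N-1}\Bigr). \tag{3}$$

We call (2) with $\phi(g)=g^\eta$, $0<\eta\le1$, the *power rule*. For $\eta=1/2$ it replaces each factor by the one that would be optimal if the other factors stayed fixed. The iterates are written $p^{(k)}$, and $\Delta_k=\Delta(p^{(k)})$.

## 4 The iteration without sampling error

### 4.1 Convergence

The main tool is the following inequality.

**Lemma 2** *Let $0\le s\le1/(d+1)$ and $t=(1-s)/d$. Suppose that $\phi(0)=0$, and that $\phi(g)/g^s$ and $g^t/\phi(g)$ are positive and nondecreasing for $g>0$. If $J(p)<\infty$, then the update (2) satisfies*

$$\Delta(p^+)\le(1-s)\Delta(p).$$

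**Proof:** From the definitions,

$$\frac{J(p^+)}{J(p)}=\Bigl(\prod_jZ_j\Bigr)\,E_\nu\Bigl(\prod_j\phi(g_j)^{-1}\Bigr). \tag{4}$$

Let $h_j=p_j^*/p_j$. Then $E_p(h_j)\le1$ and $E_\nu(\prod_jh_j^{-1})=J_*/J(p)$. Both $g_j$ and $h_j$ are positive and finite $\nu$-almost everywhere. Because $s+dt=1$, Hölder's inequality gives

$$E_\nu\Bigl(\prod_j\phi(g_j)^{-1}\Bigr)\le\Bigl(\frac{J_*}{J(p)}\Bigr)^s\prod_jY_j,\qquad Y_j=\Bigl[E_\nu\bigl(h_j^{s/t}\phi(g_j)^{-1/t}\bigr)\Bigr]^t. \tag{5}$$

It remains to show that $Y_jZ_j\le1$. We drop the subscript $j$.

If $t=s$, we may take $\phi(g)=g^s$. Then $Y\le E_p(h)^s\le1$, and $Z\le1$ by Jensen's inequality.

If $t>s$, put

$$U=\bigl(g^t/\phi(g)\bigr)^{1/(t-s)},\qquad W=\bigl(\phi(g)/g^s\bigr)^{1/(t-s)},$$

with $U=W=0$ at $g=0$. These are nondecreasing functions of $g$ with $UW=g$. Chebyshev's association inequality gives $E_p(U)E_p(W)\le E_p(g)=1$. Two more uses of Hölder's inequality give

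$$Y=\bigl[E_p(h^{s/t}U^{1-s/t})\bigr]^t\le E_p(U)^{t-s},\qquad Z=E_p(g^sW^{t-s})\le E_p(W)^{t-s},$$

the second because $t\le1$. Hence $YZ\le1$. $\square$

**Theorem 1** *Let $f\in L^2$, $J(p^{(0)})<\infty$ and $0<\eta\le1/d$. Under the power rule, $J(p^{(k)})$ decreases to $J_*$, $p^{(k)}\to p^*$ in $L^1$, and*

$$\Delta_k\le(1-s)^k\Delta_0,\qquad s=\min(\eta,\,1-d\eta). \tag{6}$$

*A product density with finite $J$ equals $p^*$ if and only if $\nu_j=p_j$ for all $j$.*

**Proof:** We have $s\le\eta\le(1-s)/d$, so Lemma 2 gives monotonicity and (6). With Lemma 1 this proves convergence for $\eta<1/d$.

Now let $\eta=1/d$. Then $Y_j\le1$ in (5) with $s=0$, and so

$$J(p^+)\le J(p)\prod_jZ_j. \tag{7}$$

Since $g^\eta\le1-2\eta+2\eta\sqrt g$, we also have $Z_j\le1-2\eta(1-\int\sqrt{p_j\nu_j})$. The values $J(p^{(k)})$ have a positive limit, so $\int\sqrt{p_j\nu_j}\to1$ and $\int|\nu_j-p_j|\to0$ along the iteration. Next,

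$$\prod_jg_j^{-1/(d+1)}\ge\min(1,g_1^{-1},\dots,g_d^{-1})\ge1-\sum_j(1-g_j^{-1})_+.$$

Take $E_\nu$ and apply (5) with $s=t=1/(d+1)$ and $\phi(g)=g^s$. The result is

$$\exp\Bigl(-\frac{\Delta(p)}{d+1}\Bigr)\ge1-\sum_j\int(\nu_j-p_j)_+. \tag{8}$$

Thus $\Delta_k\to0$.

Finally, (8) shows that $p$ is optimal if all $\nu_j=p_j$. If $p$ is optimal, then (7) forces every $Z_j=1$, and hence $\nu_j=p_j$. $\square$

With $\eta=1/(d+1)$, any $k\ge(d+1)\log(\Delta_0/\epsilon)$ gives $\Delta_k\le\epsilon$. Because $\Delta_0$ is itself a logarithm, the number of stages grows only doubly logarithmically with the initial second moment. Section 6.2 shows that for $\eta\le1/(d+1)$ the factor $1-\eta$ cannot be improved.

### 4.2 Sharpness

**Theorem 2** *Start the power rule at the uniform density.*

*(a) If $\eta>1/d$, there is a bounded $f$ for which $J(p^{(1)})=\infty$.*

*(b) If $\eta\le1/7$ and $d\ge1/\eta+6/\sqrt\eta$, then for every $C<\infty$ there is a strictly positive step function $f$ with $J(p^{(k)})\ge CJ_*$ for all $k$.*

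**Proof:** For (a), take disjoint intervals $A_i$ of length $2^{-i}$, $i\ge1$. Let $f^2=2^{-i^2}$ on $A_i^d$, and $f=0$ elsewhere. The cube $A_i^d$ has $\nu$-probability $m_i\propto2^{-i^2-id}$, and $g_j=2^im_i$ on $A_i$. The expectation in (4) is $\sum_im_i^{1-d\eta}2^{-id\eta}$, which diverges. Part (b) is proved in the Appendix. $\square$

So the variance decreases for every integrand exactly when $\eta\le1/d$. Part (b) shows that for large $d$ little is gained by admitting only positive step functions and asking only for eventual convergence.

### 4.3 Stability of the optimum

A fixed point is *attracting* if all nearby orbits converge to it geometrically. It is *unstable* if it has a neighborhood that some orbits leave after starting arbitrarily close to the point. We use the principle of linearized stability. Let a continuous map on a Banach space have the form $Mu+O(\|u\|^2)$ near $0$, with $M$ bounded and linear. Then $0$ is attracting if the spectral radius of $M$ is below one, and unstable if it is above one. For the second statement see Henry (1981, Theorem 5.1.5).

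Let $X$ have the density $\nu^*=f^2/(J_*p^*)$, and define

$$\lambda=\sup_{u_1,\dots,u_d}\frac{V\bigl(\sum_ju_j(X^j)\bigr)}{\sum_jV\bigl(u_j(X^j)\bigr)}\in[1,d]. \tag{9}$$

A product integrand has $\lambda=1$. The value is near $d$ when each coordinate of $X$ reveals which spike $X$ belongs to.

**Theorem 3** *Let $f$ be continuous and positive on $[0,1]^d$, and measure distance uniformly in the functions $\log p_j$. Under the power rule, $p^*$ is attracting if $\eta(1+\lambda)<2$ and unstable if $\eta(1+\lambda)>2$.*

**Proof:** By Theorem 1, $\nu^*$ has marginals $p_j^*$. Thus $(p_j^*)^2$ is proportional to the integral of $f^2/\prod_{i\ne j}p_i^*$ over the other coordinates. Each $1/p_i^*$ is integrable because $J_*<\infty$, so $p_j^*$ is continuous and positive.

Write $p_j\propto p_j^*\exp(u_j)$, with $u_j$ continuous and $E(u_j(X^j))=0$. Up to centering, the power rule is the smooth map

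$$u_j^+=(1-2\eta)u_j+\eta\log E\Bigl(\exp\bigl(-\textstyle\sum_{i\ne j}u_i(X^i)\bigr)\Bigm|X^j\Bigr).$$

Its derivative at $0$ is $M=(1-2\eta)\mathrm{Id}-\eta\mathcal K$, where $(\mathcal Ku)_j=\sum_{i\ne j}E(u_i(X^i)\mid X^j)$.

The operator $\mathcal K$ has continuous kernels. It is therefore compact on both the continuous and the square integrable centered functions, and maps the latter into the former. Hence it has the same spectrum on both spaces. On the second it is self-adjoint, and $\mathrm{Id}+\mathcal K$ has the quadratic form $V(\sum_ju_j(X^j))$. It follows that the spectrum of $M$ lies in $[1-\eta(1+\lambda),\,1-\eta]$ and contains the left endpoint. $\square$

The cause of the instability is overcorrection. When one spike is undersampled, every axis sees the same deficit and corrects for it, and the $d$ corrections multiply.

The proof applies equally to positive step functions. Local stability therefore does not imply global convergence, even though $J$ is convex in the $\log p_j$. With $\eta=0.01$, for example, the power rule converges for all $f$ when $d\le100$. It fails for some positive step functions when $d\ge160$, although their optimum remains attracting up to $d=198$.

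### 4.4 Mixtures of products

Owen & Zhou (1999) avoid spurious modes by using a mixture of products, which they fit by least squares. With unrestricted factors, Lemma 2 gives an update that descends on the variance itself.

**Corollary 1** *Let $p=\sum_m\gamma_mq_m$ be a finite mixture of product densities, with $\gamma_m>0$, $J(p)<\infty$ and $W_m=\int f^2q_m/p^2>0$. Apply the power rule with $\eta\le1/d$ to each $q_m$, using the integrand $fq_m/p$. At the same time set $\gamma_m^+\propto\gamma_mW_m^\beta$, where $0\le\beta\le1$. Then $J(p^+)\le J(p)$.*

**Proof:** Put $\rho_m=\gamma_mq_m/p$. By Cauchy–Schwarz, $1/p^+\le\sum_m\rho_m^2/(\gamma_m^+q_m^+)$. By Lemma 2, $\int(f\rho_m)^2/q_m^+\le\int(f\rho_m)^2/q_m=\gamma_m^2W_m$. Jensen's inequality now gives

$$J(p^+)\le\Bigl(\sum_m\gamma_mW_m^\beta\Bigr)\Bigl(\sum_m\gamma_mW_m^{1-\beta}\Bigr)\le\sum_m\gamma_mW_m=J(p).\quad\square$$

Each $q_m$ may be a product in its own coordinate system. The corollary thus covers the idealized form of the algorithm of Ohl (1999).

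## 5 The iteration on a grid

We return to Algorithm 1, with $\eta$ given by (3).

### 5.1 Convergence

**Theorem 4** *Let $f>0$, with $\log f$ Lipschitz. There are constants $C$ and $\epsilon_0>0$, depending only on $d$ and the Lipschitz constant, with the following property. Run Algorithm 1 from equal bins with $\eta\le1/(d+1)$. Suppose that $|\log(\hat D_{ji}/D_{ji})|\le\delta$ for all bins in the first $k$ stages, and that $\epsilon=\delta+1/(N\eta)\le\epsilon_0$. Then*

$$\Delta_k\le(1-\eta/2)^k\Delta_0+C\epsilon.$$

**Proof:** See the Appendix. $\square$

The errors from sampling, smoothing and rebinning do not accumulate with $k$. The proof also keeps $f/p$ between fixed positive bounds. By the Chernoff and Hoeffding inequalities, a stage of $n$ independent points then misses the tolerance $\delta$ with probability at most $3dN\exp(-cn\delta^2/N)$, given that the earlier stages met it. Here $c>0$ has the same dependence as $C$. The constants are poor for sharp spikes, unlike those in Theorem 1.

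### 5.2 Instability

If $f^2$ has uniform marginals, then the uniform density is optimal by Theorem 1, and equal bins are a fixed point. For such integrands we can linearize Algorithm 1 exactly at any $N$.

**Theorem 5** *Run Algorithm 1 without sampling error, so that $\hat D=D$.*

*(a) If $\eta(d+1)\le2$, then equal bins are attracting for every $f$ whose square has uniform marginals.*

*(b) If $N$ is even and $\eta(d+1)(1-1/(2N))>2$, then equal bins are unstable when $f$ is the indicator of $(0,1/2)^d\cup(1/2,1)^d$.*

**Proof:** Scale $f^2$ to be a density, and let $X$ have that density. Let the bin widths be $(1+v_{ji})/N$, with $\sum_iv_{ji}=0$. Then $1/p_j=1+v_{ji}$ on $A_{ji}$. The perturbed and equal bins differ on a set of probability $O(\|v\|)$. Expanding $\int_{x^j\in A_{ji}}f^2/p$ therefore gives

$$ND=1+Bv+O(\|v\|^2),\qquad(Bv)_j=2v_j+\sum_{l\ne j}E\bigl(v_l(X^l)\mid\text{bin of }X^j\bigr),$$

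where $v_l$ is read as a step function on the equal bins. The normalization of $D$ has no first order effect, because $(Bv)_j$ sums to zero.

With $\|v\|^2=\sum_jV(v_j(X^j))$, the matrix $B$ is symmetric, and its quadratic form is $\|v\|^2+V(\sum_jv_j(X^j))$. Its eigenvalues lie in $[1,d+1]$.

By (3), the weights $r_{ji}$, scaled to sum to one, satisfy $Nr=1+\eta HBv+O(\|v\|^2)$. The distribution function of $\tilde p_j$ takes the value $r_{j1}+\dots+r_{ji}$ at the old $i$th knot, and all its slopes are $1+O(\|v\|)$. That knot therefore moves by $i/N-\sum_{l\le i}r_{jl}+O(\|v\|^2)$. Taking differences,

$$v^+=(\mathrm{Id}-\eta HB)v+O(\|v\|^2).$$

The matrix $H$ is the identity minus one eighth of the Laplacian of a path. On vectors summing to zero its eigenvalues lie in $(1/2,1)$. Since $HB$ is similar to $B^{1/2}HB^{1/2}$, its eigenvalues lie in $(1/2,d+1)$. This proves (a).

For (b), let every $v_j$ equal $1$ on the left half of the axis and $-1$ on the right. Then $Bv=(d+1)v$ and $\langle v,Hv\rangle=(1-1/(2N))\|v\|^2$. So $B^{1/2}HB^{1/2}$ has an eigenvalue of at least $(d+1)(1-1/(2N))$. $\square$

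Table 2 evaluates these conditions at two common settings.

| $\alpha$ | $N$ | $\eta$ | Attracting | Unstable |
|---|---|---|---|---|
| 1.5 | 50 | 0.3528 | $d\le4$ | $d\ge5$ |
| 0.5 | 1000 | 0.0719 | $d\le26$ | $d\ge27$ |

Table 2: Stability of the optimal grid under Algorithm 1, for the integrand in Theorem 5(b). The settings are from Press et al. (1992) and Lepage (2021). Both rows use the smoother in Algorithm 1.

## 6 Examples

### 6.1 Double Gaussian

The integrand that Owen & Zhou (1999) take from Lepage (1978) is proportional to $\prod_ja_1(x^j)+\prod_ja_2(x^j)$. Here $a_1$ and $a_2$ are the $N(1/3,1/200)$ and $N(2/3,1/200)$ densities.

**Proposition 1** *For this integrand, $\lambda>1+0.95(d-1)$.*

**Proof:** By uniqueness, all factors of $p^*$ equal one density $q$, symmetric about $1/2$. Put $\rho=\int(a_1a_2/q)\big/\int(a_1^2/q)$, which is at most one. Then $\nu^*$ is a mixture of three laws with independent coordinates. Their factors are proportional to $a_1^2/q$, $a_1a_2/q$ and $a_2^2/q$, and their weights are in the ratio $1:2\rho^d:1$. The equation $\nu_j^*=q$ says that

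$$q\propto G=\bigl(a_1^2+a_2^2+2\rho^{d-1}a_1a_2\bigr)^{1/2},$$

so $\max(a_1,a_2)\le G\le a_1+a_2$.

Normal tail values give $\int_0^1a_1>0.999$ and $\int_{1/2}^1a_1<0.01$, so $\int\min(a_1,a_2)<0.02$. Hence

$$\int\frac{a_1^2}G\ge\int\bigl(a_1-\min(a_1,a_2)\bigr)>0.979,\qquad\int_{1/2}^1\frac{a_1^2}G<0.01,\qquad\int\frac{a_1a_2}G<0.02.$$

In particular $\rho<0.021$.

Let $u(x)=\operatorname{sign}(1/2-x)$. Its means under the three components are $\mu$, $0$ and $-\mu$, where $\mu>0.979$. Under $\nu^*$ the variables $u(X^j)$ have variance one and pairwise covariance $\mu^2/(1+\rho^d)>0.95$. Now take all $u_j=u$ in (9). $\square$

By Theorem 3, the undamped rule is unstable on this integrand for every $d\ge4$. For $d=9$ the critical exponent lies between $0.2$ and $0.21$.

### 6.2 Two cubes

A simpler pair of spikes lets us follow the instability until a spike is lost. Let $f=b>0$ on $(0,1/2)^d$, $f=1$ on $(1/2,1)^d$, and $f=0$ elsewhere. Let $p_j$ be constant on each half of the axis, with log odds $\ell_j$ for the left half. The power rule is then exactly

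$$\ell_j^+=(1-\eta)\ell_j+\eta\Bigl(2\log b-\sum_i\ell_i\Bigr). \tag{10}$$

First take $b=1$ and $\ell=(L,-L,0,\dots,0)$. Then $\Delta=2\log\cosh(L/2)$, and each step multiplies $L$ by $1-\eta$. Letting $L\to\infty$ shows that (6) is sharp for $\eta\le1/(d+1)$.

In contrast, (10) multiplies the error in $\sum_j\ell_j$ by $-\kappa$, where

$$\kappa=\eta(d+1)-1.$$

Now add sampling. Start from the uniform density and draw $n$ independent points at each stage. Estimate the $\nu_j$-probability of each half axis by its share of $\sum f^2/p^2$, and apply the power rule with $\eta<1$. Let $T$ be the first stage at which a cube receives no points. The update then puts all its mass on the other cube. Every later stage reports the integral over that cube, with sample variance zero.

**Theorem 6** *Fix $d$, $b$ and $\eta$.*

*(a) If $\eta<2/(d+1)$, there is $c>0$ such that $P(T<K)\le4K\exp(-cn)$ for all $K$ and $n$.*

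*(b) If $\eta>2/(d+1)$, then in probability as $n\to\infty$,*

$$\frac T{\log n}\to\frac1{2\log\kappa}\quad\text{if }b=1,\qquad\frac T{\log\log n}\to\frac1{\log\kappa}\quad\text{if }b\ne1.$$

**Proof:** See the Appendix. $\square$

For $d=9$ and $\eta=1/2$ we have $\kappa=4$. To first order, multiplying the sample size by $16$ postpones the loss of one of two equal spikes by a single stage.

The compression in Algorithm 1 limits large swings, but a short calculation suggests that it does so too late. Take $b=1$, $d=9$, $N=50$ and $\alpha=1.5$, and ignore smoothing. Suppose that every axis has $10$ equal bins on the left half and $40$ on the right. Then $\tilde p_j$ gives the left half probability $0.799$, so the split is almost exactly reversed. In either state the starved spike expects about $10^5\times0.2^9\doteq0.05$ points, in place of $195$.

## 7 Discussion

VEGAS has two separate difficulties with spikes along a diagonal. One is that the best product density wastes points on spurious modes, as Owen & Zhou (1999) observed. A larger sample compensates for that. The other is that the iteration can be driven away from the best product density. A larger sample does very little about that, and stronger damping removes it.

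Our results suggest taking $\eta$ near $1/(d+1)$, that is, $\alpha\approx(\log N)/(d+1)$. Nearly separable integrands, which have $\lambda$ near one, tolerate much less damping near the optimum.

We have not modeled stratification or the smoothers in older codes. Nor have we rerun the experiment of Owen & Zhou, who do not report their $\alpha$ and $N$. Our results therefore supply a mechanism for the failure they saw, without proving that it caused that particular run to fail.

We also leave open the exact threshold for global convergence on positive step functions. For small $\eta$, Theorems 1 and 2 place the critical dimension between $1/\eta$ and about $1/\eta+6/\sqrt\eta$.

## Appendix: Proofs of Theorems 2(b), 4 and 6

**Proof of Theorem 2(b):** We construct an integrand for which one undersampled interval moves cyclically along the axes forever.

Let $R\ge2$ be the largest integer with $\eta R(R+1)\le1$. Then $1/\eta<(R+1)(R+2)\le3R^2$, and so

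$$\eta(d-2)\ge1+6\sqrt\eta-2\eta>1+3\sqrt{3\eta}>1+3/R.$$

Form a list consisting of $2$, then $1$ repeated $R(R+1)/2-2$ times, then $0,-1,\dots,-R$. Call its entries $y(0),\dots,y(P-1)$, and read indices modulo $P$. The entries sum to zero. Put

$$z(r)=\sum_{i=0}^{r-1}y(i),\qquad w=y/\eta+2z.$$

Then $z(0)=0$, $0\le2\eta z\le1$, and $z(r)\ge\min(r+1,R)$ for $1\le r<P$. Also $w(i)\le w(0)$ for all $i$.

The cyclic sequence $y$ falls by at most one per step and has range $R+2$. For $1\le r<P$ this gives

$$\eta\bigl(w(i)-w(i+r)\bigr)\le\min(r+1,R+3)\le(1+3/R)z(r),$$

and hence

$$w(i)-w(i+r)<(d-2)z(r). \tag{11}$$

Let $L$ be large. Cut each axis into $P$ labeled intervals, with lengths proportional to $\exp(Lz(i))$. Say that a cell of the resulting partition has *type* $(i,r)$ if one of its labels is $i$ and the other $d-1$ are $r$, allowing $i=r$. Put

$$h(i,r)=w(i-r)-z(i)-(d-1)z(r),$$

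and fix $h_0<\min_ih(i,0)$. Let $f$ be constant on each cell, with integral $\sqrt F$ over the cell. Take $F=\exp(Lw(i-r))$ on cells of type $(i,r)$, and $F=\exp(Lh_0)$ on all other cells.

By symmetry, the factors of each iterate are equal, and they are constant on the intervals. If they give mass $\pi_i$ to interval $i$, then a cell with labels $i_1,\dots,i_d$ contributes $F/\prod_j\pi_{i_j}$ to $J$. We claim that at stage $k$,

$$\pi_i\propto\exp\bigl(Lz(i+k)+v_i\bigr),\qquad\text{with all }|v_i|\le1. \tag{12}$$

This holds at $k=0$. Since $F$ is unchanged by shifting all labels, it is enough to carry out the inductive step from $k=0$, for arbitrary $|v_i|\le1$.

Apart from a common factor and factors bounded in $L$, a cell of type $(i,r)$ contributes $\exp(Lh(i,r))$. A cell with no type contributes at most $\exp(Lh_0)$. The cells with first label $i$ have type $(i,r)$, type $(l,i)$, or no type. By (11), for $r\ne0$ and $l\ne i$,

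$$h(i,r)-h(i,0)=w(i-r)-w(i)-(d-1)z(r)<0,$$

$$h(l,i)-h(i,0)\le w(0)-w(i)-(d-2)z(i)-z(l)<0.$$

For large $L$, the cell $(i,0,\dots,0)$ therefore carries at least half of the marginal $\nu$-probability of interval $i$. Up to a constant, the logarithm of that probability is $L(w(i)-z(i))-v_i+\zeta_i$, with $0\le\zeta_i\le\log2$. The power rule now gives, again up to a constant,

$$\log\pi_i^+=L\bigl((1-2\eta)z(i)+\eta w(i)\bigr)+(1-2\eta)v_i+\eta\zeta_i.$$

The first term is $Lz(i+1)$, and the rest is at most one in absolute value. This proves (12).

By (12), at every stage some interval has mass at most $\exp(2-2L)$. Its diagonal cell gives $J(p^{(k)})\ge\exp(Lw(0)+2d(L-1))$. Equal masses give $J_*\le P^{2d}\exp(Lw(0))$. The ratio tends to infinity with $L$. $\square$

**Proof of Theorem 4:** Let $\Lambda$ be a Lipschitz constant for $\log f$ in the maximum norm. Constants in $O(\cdot)$ depend only on $d$ and $\Lambda$. Put $\theta=C_0\epsilon$, where $C_0\ge1$ is chosen below and $\epsilon_0\le1/C_0$. Note that $1/N\le\eta\epsilon$.

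We first show by induction that every factor has the form

$$\log p_j=a+v,\qquad a\text{ is }\Lambda\text{-Lipschitz},\quad\|v\|_\infty\le\theta. \tag{13}$$

This holds for equal bins. Suppose that it holds at some stage. Then $\log p_j=O(1)$, the bins have width $O(1/N)$, and $v$ varies by $O(1/N)$ within a bin.

We have $g_j=G/p_j^2$, where $G$ is a multiple of the integral of $f^2/\prod_{i\ne j}p_i$ over the other coordinates. The function $\log G$ is $2\Lambda$-Lipschitz. Thus $\log g_j=y-2v$, where $y=\log G-2a$ is $4\Lambda$-Lipschitz. Since $E_p(g_j)=1$, we have $y=O(1)$.

Let $\hat g=N(H\hat D_j)_i$ on bin $i$. For $x$ in that bin, choose $x_-$ and $x_+$ in the two neighboring bins, using $x$ itself for a missing neighbor. Then

$$\log\hat g(x)=y(x)+\log\Bigl(\tfrac34e^{-2v(x)}+\tfrac18e^{-2v(x_-)}+\tfrac18e^{-2v(x_+)}\Bigr)+O(\epsilon).$$

Expanding the logarithm gives

$$\log\hat g=y-\tfrac32v+\zeta,\qquad|\zeta|\le\theta/2+O(\theta^2+\epsilon). \tag{14}$$

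Put $\psi(y)=\eta^{-1}\log\phi_N(e^y)$. This function does not depend on $\alpha$, and $\psi'\to1$ uniformly on bounded sets as $N\to\infty$. Because $N\ge1/\epsilon_0$, we may assume that $|\psi'-1|\le1/(5d)$ on the bounded range that occurs.

Now $\log\tilde p_j=a^++\tilde v$, where

$$a^+=a+\eta\psi(y)+\text{constant},\qquad\tilde v=v+\eta\psi'\cdot\bigl(\zeta-\tfrac32v\bigr),$$

with $\psi'$ evaluated at an intermediate point. We have $2\eta\psi'<1$. The slope of $a^+$ is therefore at most $(1-2\eta\psi')\Lambda+2\eta\psi'\Lambda=\Lambda$ in absolute value, and by (14),

$$|\tilde v|\le(1-0.9\eta)\theta+O\bigl(\eta(\theta^2+\epsilon)\bigr).$$

The new bins have width $O(1/N)$, and $p_j^+$ is the average of $\tilde p_j$ over each of them. So $\|\log p_j^+-a^+\|_\infty\le\|\tilde v\|_\infty+O(\eta\epsilon)$. This is at most $\theta$ if we choose $C_0$ large and then $\epsilon_0$ small, which proves (13).

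Next we bound the second moment. Let $\bar p$ be the exact update (2) with $\phi=\phi_N$. On the range of the $g_j$, the quantity $g\phi_N'(g)/\phi_N(g)=\eta\psi'$ lies between $\eta/2$ and $(1-\eta/2)/d$. Continue $\phi_N$ as a power outside that range. Then Lemma 2 applies with $s=\eta/2$, and $\Delta(\bar p)\le(1-\eta/2)\Delta(p)$.

By (14), $\log\hat g-\log g_j=O(\theta)$, so $\Delta(\tilde p)\le\Delta(\bar p)+O(\eta\theta)$.

On each new bin $A$, Cauchy–Schwarz gives $\int_A1/p_j^+=N|A|^2\le\int_A1/\tilde p_j$. Also $\log f$ varies by $O(1/N)$ on each cell of the new grid. Hence $\Delta(p^+)\le\Delta(\tilde p)+O(1/N)$.

Together these bounds give $\Delta(p^+)\le(1-\eta/2)\Delta(p)+O(\eta\theta)$. Iterating proves the theorem. $\square$

**Proof of Theorem 6:** All factors stay equal. At stage $k$, let $\pi$ be their mass on the left half and $\ell$ its log odds. Let $M_1$ and $M_2$ count the points in the two cubes. Given the past, they are binomial with means $m_1=n\pi^d$ and $m_2=n(1-\pi)^d$. Put

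$$u_k=\ell-\frac{2\log b}{d+1},\qquad\xi_k=\log\frac{M_1}{m_1}-\log\frac{M_2}{m_2}.$$

The estimated log odds under $\nu_j$ are $2\log b-d\ell+\xi_k$. So for $k<T$,

$$u_{k+1}=-\kappa u_k+\eta\xi_k. \tag{15}$$

For (a), we have $|\kappa|<1$. Let $U=|u_0|+1$. If $|u_k|\le U$, then both means are at least a fixed multiple of $n$. By Hoeffding's inequality, except with probability $4\exp(-cn)$, both counts are positive and $\eta|\xi_k|\le(1-|\kappa|)U$. In that case $|u_{k+1}|\le U$. A union bound proves (a).

For (b), fix $\beta>0$, and fix $\epsilon>0$ so small that $\kappa_\pm=\kappa\pm\eta\epsilon$ both exceed one. Call stage $k$ *bad* if $k<T$ and $|\xi_k|>\epsilon|u_k|$. We bound the conditional probability of a bad stage in two ways.

First, let $M$ be binomial with mean $m$, and let $\tau\ge\log2$. Markov's inequality gives $P(M>me^\tau)\le e^{-\tau}$. The event $1\le M<me^{-\tau}$ is empty unless $m>e^\tau$, and then Chebyshev's inequality bounds its probability by $4/m<4e^{-\tau}$. A stage is therefore bad with conditional probability at most $10\exp(-\epsilon|u_k|/2)$. Second, for any fixed $U$, Chebyshev's inequality gives the bound $C_U/(nu_k^2)$ when $|u_k|\le U$.

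Suppose that $r\le T$ and $|u_r|\ge A/\sqrt n$. Until a bad stage or stage $T$, $|u_k|$ grows by a factor of at least $\kappa_-$ per stage. Summing the conditional probabilities, the chance of any bad stage from $r$ on is at most

$$\frac{C_U}{A^2(1-\kappa_-^{-2})}+10\sum_{i\ge0}\exp(-\epsilon U\kappa_-^i/2).$$

Choose $U$ and then $A$ to make this less than $\beta$.

If $b\ne1$, then $u_0$ is a nonzero constant, and we take $r=0$. If $b=1$, then $u_0=0$. For fixed $r$, the central limit theorem applied successively in (15) shows that $P(T\ge r)\to1$, and that $\sqrt n\,u_r$ is asymptotically normal with mean zero and variance $\eta^22^{d+1}\sum_{i<r}\kappa^{2i}$. We can therefore fix $r$ and $A'$ so that $A\le\sqrt n|u_r|\le A'$ with probability above $1-\beta$ for large $n$.

When no later stage is bad,

$$\kappa_-^{k-r}|u_r|\le|u_k|\le\kappa_+^{k-r}|u_r|,\qquad r\le k\le T.$$

There are then $O(\log n)$ stages with $|u_k|\le(\log n)/(2d)$. At each of them both means are at least $c\sqrt n$, so a cube is empty with probability at most $2\exp(-c\sqrt n)$. At the first stage with $|u_k|\ge\log n$, the smaller mean is $O(n^{1-d})$, and a cube is empty with probability tending to one. Hence, with probability at least $1-2\beta-o(1)$,

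$$\frac{\log\bigl((\log n)/(2d|u_r|)\bigr)}{\log\kappa_+}\le T-r\le1+\frac{\log\bigl((\log n)/|u_r|\bigr)}{\log\kappa_-}.$$

Both numerators are asymptotic to $\frac12\log n$ when $b=1$, and to $\log\log n$ otherwise. Since $\beta$ and $\epsilon$ can be arbitrarily small, (b) follows. $\square$
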